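# The Cost of Oblivious Linear Repair in Wireless Distributed Storage Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a storage system with $n$ nodes, any $k$ of which must recover the file, in which $r$ failed nodes are repaired from the broadcasts of any $d$ survivors. We ask whether functional repair keeps its advantage over exact repair when the coefficients are chosen without knowledge of earlier failures. We call a linear code over a finite field *oblivious* if its coefficients depend only on the round number and on the current failure and helpers. Suppose that nodes fail completely, $r$ divides $d$, and $n\ge 3d+2r+1$. We show that every oblivious code that never loses the file yields a linear exact-repair code on $n-d-r$ nodes, recoverable from any $d$ of them, with the same normalized storage and bandwidth. An oblivious code with any other parameters loses data almost surely under random failures, whatever its coefficient schedule and field size. For $r=1$, $k=d$ and $n\ge 3d+3$, the oblivious trade-off is therefore the exact-repair trade-off. In contrast, for $r=1$ and $n=d+1$, we give explicit fixed coefficients that attain the whole cut-set bound for an unlimited number of rounds, for every $k$ and for partial failures as well.

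## I. Introduction

A network of wireless caches keeps a file available by storing coded packets and replacing the packets that are lost. Regenerating codes [2] trade the storage $\alpha$ at each node against the amount $\beta$ that each helper transmits during a repair. Mital, Kralevska, Ling and Gündüz [1] derived this trade-off when the helpers broadcast to $r$ nodes at once and a part of each faulty node survives.

They also proposed a scheme designed to reduce the overhead of functional repair. The file is precoded with a linearized polynomial. Each newcomer then combines the received packets in a fixed pattern, with random coefficients that are drawn without inspecting the stored subspaces. Their experiments verify reconstruction after 100 rounds.

This raises a question. Could the coefficients be drawn once, or generated from a shared seed, so that no repair ever needs to know what happened before, and the file still survives forever?

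### A. Exact, functional and oblivious repair

Exact repair restores the lost content, so its coefficients can be fixed in advance. It does not attain most of the cut-set bound [3], [4]. Functional repair attains the bound, but the stored subspaces change over time, and the repair coefficients are normally adapted to them.

Oblivious repair lies between the two. The contents may change freely, and the data collector may know the whole history. Only the repair coefficients must be independent of that history. The scheme of [1] is a random code of this kind.

### B. Related work

Wu [5] showed that, for $r=1$, the cut-set bound can be maintained for unboundedly many repairs over a fixed finite field. His coefficients are chosen according to the current encoding. Hollmann and Poh [6] describe functional codes by admissible collections of subspaces, and Hollmann [7] constructs optimal codes for $k=d=n-1$ in that framework. Gao and Shum give optimal codes with uncoded helpers for $d=n-1$ [8], and for general $d$ when the system selects the helpers [9]. Their repair rules use the past failures.

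For $r=1$ and $k=d$, the linear exact-repair trade-off follows from the bound of Prakash and Krishnan [10] and the determinant codes of Elyasi and Mohajer [11]. Tian recently extended the converse to nonlinear codes [12] and determined the linear trade-off for all $k\le d$ [13]. Zorgui and Wang [14] treat exact repair with $r>1$.

These converses assume that the stored contents never change. We know of no earlier converse below the cut-set bound for oblivious codes.

### C. Our contributions

1. For full-node failures with $r\mid d$ and $n\ge 3d+2r+1$, we reduce oblivious repair to linear exact repair on $n-d-r$ nodes with recovery from any $d$ nodes (Theorem 1).
2. For $r=1$, $k=d$ and $n\ge 3d+3$, we obtain the entire oblivious trade-off. For $r=1$ and $k=d\ge3$, a corner of the cut-set bound is already lost when $n\ge d+9$. For $1<r<k=d$, under the assumptions of item 1, the minimum-bandwidth point is unattainable (Corollaries 1–3).
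3. For $r=1$ and $n=d+1$, we construct fixed coefficients that attain the cut-set bound, including for partial failures (Theorem 2).

Section II gives the model and Section III the results. Section IV contains the construction, Section V a discussion, and Section VI the conclusions. Theorem 1 is proved in the Appendix.

## II. System Model

A file $m\in\mathbb F_q^M$ is encoded linearly into node contents $x_1,\dots,x_n\in\mathbb F_q^\alpha$. Throughout, $k\le d\le n-r$. Each round is described by an *event* $\omega=(R,D)$, where $R$ is the set of $r$ failed nodes and $D$ is a disjoint set of $d$ helpers. As in [1], every such event may occur.

A *table* assigns to each event matrices $\Phi_{\omega,j}\in\mathbb F_q^{\beta\times\alpha}$ and $\Psi_{\omega,i,j}\in\mathbb F_q^{\alpha\times\beta}$. Helper $j$ broadcasts $\Phi_{\omega,j}x_j$, and newcomer $i\in R$ stores

$$x_i\leftarrow\sum_{j\in D}A_{\omega,i,j}\,x_j,\qquad A_{\omega,i,j}=\Psi_{\omega,i,j}\Phi_{\omega,j}.\tag{1}$$

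The other nodes keep their contents.

**Definition 1.** An *oblivious code* consists of a linear encoder and a sequence of tables $\tau_1,\tau_2,\dots$, where $\tau_s$ is used in round $s$. It is *fixed* if all its tables are equal. It is *reliable* if, after every finite sequence of events, the contents of any $k$ nodes determine the file.

The data collector (DC) knows the tables and all past events. If the tables are random and independent of the failures, our results apply to every realization. A linear exact-repair code is a reliable fixed code in which no round changes the contents.

In a partial failure, $\alpha_1=\rho\alpha$ symbols of the faulty node survive. The event then also lists the erased positions, and the newcomer may use the surviving symbols. We take $\rho=0$ except in Theorem 2. For $r\mid k$, the cut-set bound of [1] is

$$M\le\sum_{s=0}^{k/r-1}\min\{r\alpha,\ r\alpha_1+(d-sr)\beta\}.\tag{2}$$

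**Definition 2.** The triple $(\alpha,\beta,M)$ is *exactly attainable on $N$ nodes* if, for some integer $L\ge1$, there is a linear exact-repair code over some finite field with the following properties. It has $N$ nodes, the given $r$ and $d$, and recovery from any $d$ nodes. Its storage is at most $L\alpha$, its bandwidth per helper is at most $L\beta$, and its file size is at least $LM$.

We use three known results.

**Proposition 1.** Let $N\ge d+r$.

(a) [10], [11], [13] For $r=1$, a rational triple $(\alpha,\beta,M)$ is exactly attainable if and only if $M\le E_d(\alpha,\beta)$, where

$$E_d(\alpha,\beta)=\min\left\{d\alpha,\ \min_{0\le\ell\le d-1}\frac{d+1}{\ell+2}\Big(\ell\alpha+\frac{d\beta}{\ell+1}\Big)\right\}.\tag{3}$$

(b) [15] Over every sufficiently large finite field, there is a linear exact-repair code with $k=d$ and

$$(\alpha,\beta,M)=\big(2d+r-1,\ 2r,\ d(d+r)\big).$$

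(c) [14, Theorems 10 and 11] For $1<r<k$, no linear exact-repair code attains the minimum-bandwidth (MBR) point of functional repair.

The code in (b) is cooperative, with each helper sending two symbols to each newcomer. Under broadcast, every newcomer hears all these symbols and can simulate the cooperative exchange.

## III. Storage-Bandwidth Trade-off for Oblivious Repair

We say that a code *loses data* if some nonzero file is mapped to the zero content on all $n$ nodes. By linearity, every file is then indistinguishable from some other file, and remains so.

**Theorem 1.** Let $\rho=0$, $r\mid d$ and $n\ge 3d+2r+1$. Consider an oblivious code whose parameters $(\alpha,\beta,M)$ are not exactly attainable on $n-d-r$ nodes.

(a) The code loses data under some finite sequence of events. In particular, it is not reliable for any $k$.

(b) Suppose that in every round every event has conditional probability at least some $p_0>0$, given the past. Then the code loses data with probability one.

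*Proof.* See the Appendix. ∎

The proof keeps $d$ nodes untouched and uses them as a source of constants. If these constants violate a repair equation, a suitable sequence of failures adds the violation to the rest of the system. Over a finite field, such additions can be repeated until they cancel the file. What resists cancellation is either exactly repairable or merely replicated.

**Corollary 1.** Let $\rho=0$, $r=1$, $k=d$ and $n\ge 3d+3$. Every reliable oblivious code satisfies $M\le E_d(\alpha,\beta)$. After scaling the parameters, this bound is attained by a fixed code.

*Proof.* Combine Theorem 1 with Proposition 1(a). ∎

For $r=1$ and $k=d$, the interior corners of (2) are at $\alpha=t\beta$ with integer $2\le t\le d-1$. Fewer spare nodes suffice to exclude a given corner.

**Corollary 2.** Let $\rho=0$, $r=1$, $k=d$ and $\alpha=t\beta$, with integer $2\le t\le d-1$. If $n\ge d+2t+5$, every reliable oblivious code falls short of (2) by at least $(t-1)\beta/3$.

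*Proof.* Choose $s=d-t-1$ nodes. Keep only the files that vanish on them, and only the events in which they all serve as helpers. The other nodes form a reliable oblivious code with $k=d=t+1$, with at least $3(t+1)+3$ nodes, and with file size at least $M-s\alpha$. Corollary 1, with $\ell=1$ in (3), gives

$$M\le s\alpha+\frac{(t+2)(3t+1)}6\,\beta.$$

The right side of (2) equals $s\alpha+t(t+3)\beta/2$. The difference is $(t-1)\beta/3$. ∎

**Corollary 3.** Let $\rho=0$, $1<r<k=d$, $r\mid d$ and $n\ge3d+2r+1$. No reliable oblivious code attains the MBR point of (2).

*Proof.* Combine Theorem 1 with Proposition 1(c). ∎

Some spare nodes are necessary for these conclusions.

**Theorem 2.** Let $r=1$, $n=d+1$ and $1\le k\le d$. For all integers $\alpha>\alpha_1\ge0$ and $\beta\ge1$, there is an explicit reliable fixed code over a finite field that meets (2) with equality. Its repairs leave the surviving symbols of the faulty node unchanged.

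Theorem 2 is proved in the next section.

## IV. Code Construction

Throughout this section, $r=1$ and $n=d+1$. We begin with $\rho=0$, $\beta=1$ and $\alpha=t$, where $1\le t\le d$. Put

$$P_k=\sum_{i=0}^{k-1}\min\{t,d-i\},\qquad\text{so that}\qquad P_d=nt-\binom{t+1}2.$$

### A. Repair scheme

Let $\mathbb F_0$ be a finite field with at least $\max\{n,\alpha\}$ elements, and choose distinct $a_1,\dots,a_n\in\mathbb F_0$. Let $\theta$ have degree greater than $d^2/4$ over $\mathbb F_0$, and put $\mathbb F=\mathbb F_0(\theta)$. Define

$$g_i=(1,a_i,\dots,a_i^{t-1})^{\mathsf T},\qquad\Theta=\operatorname{diag}(1,\theta,\dots,\theta^{t-1}).$$

When node $i$ fails, helper $j$ sends the symbol $g_i^{\mathsf T}x_j$, and the newcomer stores

$$x_i\leftarrow\sum_{j\ne i}(g_i^{\mathsf T}x_j)\,\Theta g_j.\tag{4}$$

Any $t$ of the vectors $g_j$ are independent, and the same holds for the vectors $\Theta g_j$.

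**Lemma 1.** For every nonempty set $B$ of at most $t$ nodes, the matrix $(g_j^{\mathsf T}\Theta g_l)_{j,l\in B}$ is nonsingular.

*Proof.* Let $b=|B|$. By the Cauchy–Binet formula, the determinant is

$$\sum_{\substack{I\subseteq\{0,\dots,t-1\}\\|I|=b}}\theta^{\sum_{s\in I}s}\,\det\big((a_j^s)_{s\in I,\,j\in B}\big)^2.$$

The lowest power of $\theta$ comes only from $I=\{0,\dots,b-1\}$, and its coefficient is a squared Vandermonde determinant. After dividing by this power, we have a nonzero polynomial over $\mathbb F_0$ of degree at most $b(t-b)\le d^2/4$. It cannot vanish at $\theta$. ∎

### B. An invariant

The *residual* of node $i$ in a state $x=(x_1,\dots,x_n)$ is

$$\Delta_i(x)=x_i-\sum_{j\ne i}(g_i^{\mathsf T}x_j)\,\Theta g_j.$$

For an ordering $\sigma$ of the nodes, let $C_\sigma$ be the space of states such that, for every $i$,

$$\Delta_i(x)\in\operatorname{span}\{\Theta g_j: j\text{ precedes }i\text{ in }\sigma\}.\tag{5}$$

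The node in position $l$ imposes at most $\max\{t-l+1,0\}$ linear conditions. Hence $\dim C_\sigma\ge P_d$.

We order the nodes by their most recent repair. Such an order also appears in [9], where it drives the repair rule. Here it is used only in the analysis.

**Lemma 2.** The repair of node $i$ maps $C_\sigma$ injectively into $C_{\sigma'}$, where $\sigma'$ is obtained from $\sigma$ by moving $i$ to the front.

*Proof.* The repair makes $\Delta_i$ zero and changes every other residual by a multiple of $\Theta g_i$. So the image lies in $C_{\sigma'}$.

A state in the kernel is supported on node $i$, say with content $v$. Let $B$ be the set of predecessors of $i$ in $\sigma$. For $j\in B$, we have $\Delta_j=-(g_j^{\mathsf T}v)\Theta g_i$. If $j$ is in one of the first $t$ positions, then $\Theta g_i$ lies outside the span in (5) for $j$, so $g_j^{\mathsf T}v=0$.

If $|B|\ge t$, these equations force $v=0$. Otherwise, $g_j^{\mathsf T}v=0$ for all $j\in B$, while (5) for $i$ says that $v$ is a combination of the $\Theta g_l$ with $l\in B$. Lemma 1 gives $v=0$. ∎

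### C. Reconstruction

Start from a $P_d$-dimensional subspace of some $C_\sigma$. By Lemma 2, the whole system has rank $P_d$ after every sequence of repairs.

Fix a history and a set $K$ of $k$ nodes. Consider repairing the other $d-k+1$ nodes one after another. Suppose that $u$ of them remain to be repaired after the current one. Given $K$ and the nodes already repaired, the new content has rank at most $\min\{t,u\}$. The final state still has rank $P_d$, so $K$ has rank at least

$$P_d-\sum_{u=0}^{d-k}\min\{t,u\}=P_k.$$

We now use linearized-polynomial precoding, as in [1]. Let $\mathbb E$ be an extension of $\mathbb F$ of degree $\binom{d+1}2\ge P_d$. The file consists of the $P_k$ coefficients in $\mathbb E$ of

$$f(X)=\sum_{s=0}^{P_k-1}m_sX^{|\mathbb F|^s}.$$

Evaluate $f$ at $P_d$ points that are independent over $\mathbb F$, and use the values as coordinates in the chosen subspace. All repair coefficients lie in $\mathbb F$, so every stored symbol remains an evaluation of $f$. Any $k$ nodes hold evaluations at $P_k$ independent points, and these determine $f$.

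### D. General parameters and partial repair

Put $\alpha'=\alpha-\alpha_1$. Write $\min\{\alpha',d\beta\}$ as a sum of $\beta$ integers that differ from each other by at most one. Take the direct sum of the codes with these values of $t$, where $t=0$ denotes the empty code, and pad each node with zeros to length $\alpha'$. This gives a fixed code with contents $x_i\in\mathbb E^{\alpha'}$ and file size $\sum_{i<k}\min\{\alpha',(d-i)\beta\}$.

Let $H$ be an $\alpha'\times\alpha$ matrix over $\mathbb F_0$ in which any $\alpha'$ columns are independent. Node $i$ stores a vector $z_i\in\mathbb E^\alpha$ with $Hz_i=x_i$. Initially, the first $\alpha_1$ coordinates of the nodes carry $\alpha_1$ codewords of an $[n,k]$ MDS code. These hold $k\alpha_1$ further file symbols.

After a partial failure, the helpers compute their messages from $Hz_j$. The newcomer computes the new $x_i$ by (4) in each summand, and fills the erased positions so that $Hz_i=x_i$.

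The change in $z_i$ is supported on the erased positions, and its image under $H$ is the change in $x_i$. It is therefore determined by the history and the first part of the file. The DC decodes that part from the vectors $Hz_i$, subtracts all changes, and decodes the MDS code. The total file size is

$$k\alpha_1+\sum_{i=0}^{k-1}\min\{\alpha-\alpha_1,(d-i)\beta\},$$

which is the right side of (2). This proves Theorem 2. ∎

## V. Results and Discussion

### A. Optimal trade-off curve

The table shows the largest file size per unit of $\beta$ for reliable oblivious codes with $r=1$, $\rho=0$ and $k=d=10$.

| $\alpha/\beta$ | 1 | 2 | 4 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|
| $n=11$ (Theorem 2) | 10 | 19 | 34 | 45 | 52 | 55 |
| $n\ge33$ (Corollary 1) | 10 | 18.33 | 31.17 | 40.33 | 47.67 | 55 |

Coefficients that depend on the history attain the first row for every $n$ [5]. The loss in the second row is thus due to obliviousness.

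Theorem 1 can also improve on (2) when $k<d$. For $k=8$, $d=10$, $\alpha=5\beta$ and $n\ge33$, it gives $M\le110\beta/3$, whereas (2) allows $37\beta$.

### B. Overhead

In Theorem 2, the helpers and the newcomer read no coefficients and keep no record of the past. The subpacketization at a corner is $t\le d$ for $\rho=0$, as in [1]. The DC still needs the current encoding, which can be carried in a header processed by the same fixed maps.

Independent uniform coefficients lose data eventually for an elementary reason: an unlucky draw occurs sooner or later. Theorem 1 shows that, in its range, no choice of distribution, seed or finite field avoids the loss.

The theorem gives no useful estimate of the time until the loss. It does not conflict with the finite experiments in [1], which also use smaller $n$.

## VI. Conclusions

For single full-node failures and $k=d$, oblivious linear repair attains the functional trade-off when $n=d+1$, and only the exact-repair trade-off when $n\ge3d+3$. The reduction to exact repair also holds for broadcast repair when $r\mid d$ and $n\ge 3d+2r+1$, with the exact code on $n-d-r$ nodes.

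We have not determined the trade-off for intermediate $n$, nor for $k<d$ with large $n$. Our converse does not cover partial failures. It also does not cover nonlinear rules, such as rules that read a header in order to select their coefficients.

## Appendix: Proof of Theorem 1

Using a few nodes as registers that accumulate linear terms is in the spirit of Ben-Or and Cleve [16]. The division into forking and copying factors below is modeled on the affine and unary types of tame congruence theory [17]. We use no theorem from either source.

### A. Paths, forks and programs

Let $p$ be the characteristic of $\mathbb F_q$, and regard the code as linear over $\mathbb F_p$. This scales $\alpha,\beta,M$ by a common factor and preserves the hypothesis. Split the nodes into sets $Z,J,U$ with

$$|Z|=d,\qquad|J|=r,\qquad|U|=N=n-d-r\ge2d+r+1.$$

Until Subsection E, a single table is used in every round.

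Let $X=\bigoplus_{i\in U}X_i$ be the space of contents of $U$, and let $e_i$ be the projection onto $X_i$. Let $\Omega$ be the set of events with $R\cup D\subseteq U$. By (1), each $\omega\in\Omega$ acts on $X$ by a linear map $T_\omega$. A *word* is a product of such maps, possibly empty.

For $\omega=(R,D)\in\Omega$, $i\in R$ and $j\in D$, we call $A_{\omega,i,j}$ an *edge* from $j$ to $i$. We extend it by zero outside $X_j$. A *path* is a product of consecutive edges, and the empty path at $i$ is $e_i$. The paths span an algebra $\mathcal A$ that contains all words.

Suppose that $\omega=(R,D)\in\Omega$, that $b\in R$, and that $a,z\in D$ are distinct. Let $w$ be a path from $b$ to $a$ such that $\pi=wA_{\omega,b,a}$ is idempotent. We call the path

$$\phi=\pi wA_{\omega,b,z}\tag{6}$$

a *fork*. Let $\mathcal I$ be the two-sided ideal of $\mathcal A$ generated by the forks, and define the left ideal

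$$\mathcal J=\sum_{\omega\in\Omega}\mathcal I\,(I-T_\omega).$$

Fix $J'\subset J$ with $|J'|=r-1$. The *reset* of $i\in U$ is the event $(\{i\}\cup J',Z)$. It writes into node $i$ a vector $c_i$ determined by the contents of $Z$.

A *program* is a finite sequence of resets and events from $\Omega$. Programs never change $Z$ and never read $J$. Hence $c=(c_i)_{i\in U}$ is a fixed linear function of the file. For a given file, every program acts on $X$ as an affine map.

### B. Vectors that can be added to the state

Fix a file. Call $v\in X_i$ *free* if there are two programs that act as

$$x\mapsto ux+v_0\qquad\text{and}\qquad x\mapsto ux+v_0+v,$$

for some word $u$ and some $v_0\in X$.

**Lemma 3.** For each path $w$ starting at $j$, there is a word $V_w$ with $V_wv=wv$ for all $v\in X_j$. Consequently, paths map free vectors to free vectors.

*Proof.* It suffices to treat one edge $A_{\omega,i,j}$, with $\omega=(R,D)$. The vector $T_\omega v$ is supported on $R\cup\{j\}$, and its component at $i$ is $A_{\omega,i,j}v$. Repair the $r$ nodes of $(R\cup\{j\})\setminus\{i\}$ from $d$ nodes of $U$ outside $R\cup\{j\}$. This sets their components to zero.

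For the last assertion, append $V_w$ to both programs. ∎

**Lemma 4.** Let $\phi$ be the fork (6). Let $\omega_0=(R_0,D_0)\in\Omega$ and $i\in R_0$, and let $w'$ be a path from $i$ to $z$. Then $\phi w'(I-T_{\omega_0})c$ is free.

*Proof.* We run two programs on an arbitrary input $x$. Both maintain a $d$-set $G\subset U$, called the *guard*, and a word $u$, such that the contents of $G$ agree with those of $ux$. Initially $G$ is arbitrary and $u=I$. We use two operations.

*Moving the guard.* Let $P\subset U$ be a set of at most two protected nodes, and let $G'\subset U$ be a $d$-set such that $G'\setminus G$ avoids $P$. Repair each node of $G'\setminus G$ with helper set $G$, using failed sets disjoint from $G\cup P$. This is possible because $N\ge d+r+2$. Append these events to $u$. Then $G'$ is a valid guard. The nodes of $P$ are unchanged, both in the actual state and in $ux$.

*Carrying a value.* Suppose that node $j$ holds $y$, and consider an edge $A_{\omega',i',j}$ with $\omega'=(R',D')$. Protecting $j$, move the guard off $R'\cup D'$. Reset $D'\setminus\{j\}$ and apply $\omega'$. Node $i'$ now holds $A_{\omega',i',j}y$ plus a term independent of $x$ and $y$, and it lies outside the guard. Repeating this carries a value along any path. Since $N\ge2d+r+1$, the guard moves can also protect and avoid one further node.

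The two programs are as follows.

1. Move the guard off $R_0\cup D_0$, reset $D_0$, and apply $\omega_0$. In the second program only, reset $i$. Node $i$ holds $(T_{\omega_0}c)_i$ in the first program and $c_i$ in the second. From here on, the programs are identical.

2. Carry the content of $i$ along $w'$ to $z$. The value at $z$ is independent of $x$, and it differs between the programs by $\delta=w'(I-T_{\omega_0})c$.

3. Protecting $z$, move the guard to a set that contains $a$ but not $z$. Then, protecting $a$ and $z$, move it off $R\cup D$, where $\omega=(R,D)$ is the event in (6). Node $a$ holds $y=(ux)_a$. All later guard moves protect and avoid $a$, so $(ux)_a$ remains equal to $y$ as $u$ grows.

4. Reset $D\setminus\{a,z\}$, apply $\omega$, and carry the content of $b$ along $w$ to $a$. Node $a$ now holds $\pi y+v_1$. The vector $v_1\in X_a$ is independent of $x$, and it differs between the programs by $wA_{\omega,b,z}\delta$.

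5. Repair all nodes of $U\setminus(G\cup\{a\})$ from $G$, without altering $a$, and append these events to $u$. The state is now
$$ux+(\pi-e_a)ux+v_1.$$

6. Apply the word $V_\pi$ of Lemma 3. It acts as $\pi$ on $X_a$, and $\pi(\pi-e_a)=0$. The final state is $V_\pi ux+\pi v_1$.

Both programs have the word $V_\pi u$ as their linear part. Their outputs differ by $\pi wA_{\omega,b,z}\delta=\phi\delta$. ∎

The ideal $\mathcal J$ is spanned by the products $w''\phi w'(I-T_{\omega_0})$, where $\phi$ is a fork and $w',w''$ are paths. Lemmas 3 and 4 therefore give:

$$\text{for every }\eta\in\mathcal J,\text{ the vector }\eta c\text{ is a sum of free vectors.}\tag{7}$$

Here scalar multiples are repeated sums, since the field is $\mathbb F_p$.

### C. Erasing a file

Choose a word $\varepsilon$ of minimum rank. There are finitely many linear maps on $X$, so after passing to a power we may assume that $\varepsilon^2=\varepsilon$. By minimality, $\varepsilon u$ restricts to a bijection of $Y=\varepsilon X$ for every word $u$.

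Fix a composition series of the $\mathcal A$-module $X$. Each factor $S$ is simple and decomposes as $\bigoplus_iS_i$, where $S_i=e_iS$. Call $S$ *forking* if $\mathcal IS\ne0$, and *copying* otherwise. Define

$$\operatorname{Fix}(S)=\{v\in S:T_\omega v=v\text{ for all }\omega\in\Omega\},$$

$$\mu(S)=\begin{cases}\dim\operatorname{Fix}(S),&S\text{ forking},\\ \operatorname{rank}(\varepsilon|_S),&S\text{ copying}.\end{cases}$$

Sums over $S$ count the factors with multiplicity.

**Lemma 5.** If $M>\sum_S\mu(S)$, there are a nonzero file and a program after which all nodes of $U$ hold zero.

*Proof.* We first find $\eta\in\mathcal J$ with

$$\operatorname{rank}\varepsilon(I-\eta)\le\sum_S\mu(S).\tag{8}$$

The image of $\mathcal A$ in its action on $\bigoplus_SS$ is a semisimple algebra. The image of the left ideal $\mathcal J$ is therefore generated by an idempotent. Choose $\eta_0\in\mathcal J$ mapping to this idempotent. On each factor, $I-\eta_0$ is then a projection onto the vectors annihilated by $\mathcal J$.

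If $S$ is forking, the vectors annihilated by $\mathcal I$ form a proper submodule, which must be zero. So the vectors annihilated by $\mathcal J$ are exactly those of $\operatorname{Fix}(S)$. If $S$ is copying, $\eta_0$ acts as zero. In both cases, $\varepsilon(I-\eta_0)$ has rank at most $\mu(S)$ on $S$.

Some power of $\varepsilon(I-\eta_0)$ is idempotent. The rank of an idempotent is the sum of its ranks on the factors, so this power has rank at most $\sum_S\mu(S)$. It remains to check that the power has the form in (8).

Telescoping gives $I-\varepsilon\in\sum_\omega\mathcal A(I-T_\omega)$. Since $\mathcal J\subseteq\mathcal I$, we get $\eta\varepsilon=\eta-\eta(I-\varepsilon)\in\mathcal J$ for all $\eta\in\mathcal J$. The identity

$$\varepsilon(I-\eta)\,\varepsilon(I-\eta')=\varepsilon\big(I-\eta'-\eta\varepsilon+\eta\varepsilon\eta'\big)$$

then shows that $\varepsilon(I-\mathcal J)$ is closed under multiplication. This proves (8).

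Since $c$ is linear in the file and $M>\sum_S\mu(S)$, there is a nonzero file with $\varepsilon c=\varepsilon\eta c$. Fix this file.

Let $v$ be free. Its two programs, each followed by $\varepsilon$, act on $Y$ as permutations $y\mapsto\sigma(y)$ and $y\mapsto\sigma(y)+\varepsilon v$. Since $Y$ is finite, $\sigma^{-1}$ is a power of $\sigma$ and is realized by a program. Composing it with the second permutation gives a program that translates $Y$ by $\varepsilon v$.

By (7), applied to $-\eta$, some program translates $Y$ by $-\varepsilon\eta c$. Now reset every node of $U$, apply $\varepsilon$, and run this program. The resulting state is $\varepsilon c-\varepsilon\eta c=0$. ∎

### D. Extracting an exact-repair code

For a factor $S$, let $\alpha_S=\frac1N\sum_i\dim S_i$. For $\omega=(R,D)\in\Omega$ and $j\in D$, the *helper map* is $\sum_{i\in R}A_{\omega,i,j}$. Let $\beta_S$ be its rank on $S$, averaged over all pairs $(\omega,j)$.

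Each helper map has rank at most $\beta$ on $X$. Its rank on $X$ is at least the sum of its ranks on the factors. Hence

$$\sum_S\alpha_S=\alpha,\qquad\sum_S\beta_S\le\beta.\tag{9}$$

**Lemma 6.** If $S$ is copying and $\mu=\mu(S)$, then

$$\beta_S\ge\frac{2r}{d(d+r)}\,\mu,\qquad\alpha_S\ge\frac{2d+r-1}{d(d+r)}\,\mu.$$

*Proof.* For any word $u$, the map $\varepsilon u\varepsilon$ is invertible on $Y$ and zero on $\ker\varepsilon$. Some power of it therefore equals $\varepsilon$, and so $u$ has rank at least $\mu$ on $S$. The same holds for $u$ followed by the projection onto any $d$ nodes, since all other nodes can be repaired from these.

For the rest of the proof, all ranks and row spaces refer to the action on $S$.

*Bandwidth.* Take disjoint $r$-sets $R_0,R_1,\dots,R_{d/r}$ in $U$. Repair $R_1,\dots,R_{d/r}$ in turn, each from the union of the other sets. The $d$ new contents are determined by the messages of those helpers that had not yet been repaired. The number of these messages is

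$$\sum_{s=0}^{d/r-1}(d-sr)=\frac{d(d+r)}{2r}.$$

The ranks of the corresponding helper maps sum to at least $\mu$. Averaging over all relabelings of $U$ gives the first inequality.

*Storage.* Let $h$ be the least positive rank of a path, and call a path of rank $h$ an *atom*. The product of an atom and a path is an atom or zero. The common kernel of all atoms is therefore a proper submodule, and hence zero. So the row spaces of the atoms starting at $i$ span the dual of $S_i$.

We claim that if $w$ is an atom starting at $b$ and $\omega=(R,D)\in\Omega$ has $b\in R$, then $wA_{\omega,b,j}\ne0$ for at most one $j\in D$.

Suppose that this holds for two helpers $a\ne z$. Put $W=wS$, which has dimension $h$. By simplicity, $\mathcal AW=S$. So there is a path $w_1$ from the end of $w$ to $a$ such that $g=wA_{\omega,b,a}w_1$ is nonzero on $W$. The nonzero path $gw$ has rank $h$. Thus $g$ maps $W$ bijectively onto itself, and $w_1$ is injective on $W$.

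Put $\lambda=w_1wA_{\omega,b,a}$, and choose $l\ge1$ such that $\lambda^l$ is idempotent on $X$. Using the path $\lambda^{l-1}w_1w$ in (6) gives the fork

$$\lambda^{2l-1}w_1wA_{\omega,b,z}=w_1g^{2l-1}wA_{\omega,b,z}.$$

This is nonzero on $S$, which is impossible because $S$ is copying. The claim follows.

For a word $u$, say that node $i$ *holds* the nonzero row spaces of the maps $wu$, where $w$ ranges over the atoms starting at $i$. Call these spaces *pieces*. By the claim, each piece held by a newcomer was held by one of its helpers.

Choose $u$ to minimize the number of distinct pieces held in $U$. Then every $d$-set holds all of them. Otherwise, repairing all other nodes from that set would reduce their number. Each piece is therefore held by at least $N-d+1$ nodes.

The pieces span the row space of $u$, which has dimension at least $\mu$. Choose $\mu$ independent functionals, each lying in some piece. The pieces held by node $i$ lie in the row space of $e_iu$, so they contain at most $\dim S_i$ of these functionals. Double counting gives $N\alpha_S\ge(N-d+1)\mu$. Finally,

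$$\frac{N-d+1}N\ge\frac2{d+1}\ge\frac{2d+r-1}{d(d+r)}.$$

These two inequalities are equivalent to $(d-1)(N-d-1)\ge0$ and $(d-1)(r-1)\ge0$, respectively. ∎

**Lemma 7.** The triple $\big(\alpha,\beta,\sum_S\mu(S)\big)$ is exactly attainable on $N$ nodes.

*Proof.* If $S$ is forking, then $\operatorname{Fix}(S)\subseteq\bigoplus_iS_i$ is an exact-repair code of dimension $\mu(S)$. Each helper sends the image of its content under its helper map. Any $d$ nodes determine the codeword, because they can repair all the others.

The direct sum of the $N!$ relabelings of this code has equal node sizes and equal helper bandwidths. Its parameters are $N!\,(\alpha_S,\beta_S,\mu(S))$.

If $S$ is copying, take the code of Proposition 1(b) over a field of characteristic $p$. By Lemma 6, for a suitable integer $L$, copies of this code store $L\mu(S)$ symbols of $\mathbb F_p$ with storage at most $L\alpha_S$ and bandwidth at most $L\beta_S$.

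Pass to a common multiple $L$, take the direct sum over all factors, and apply (9). ∎

### E. Arbitrary schedules

By hypothesis and Lemma 7, we have $M>\sum_S\mu(S)$ for every table. Lemma 5 then supplies an erasing program for every table and every current linear encoding of the file. There are finitely many tables and encodings, so these programs can be chosen with length at most some $L_0$.

The event $(J,Z)$ changes neither $Z$ nor $U$, whichever table is used. It can therefore be inserted anywhere in a program, in order to wait.

Brown's lemma [18] states that in every finite coloring of the positive integers, there are a color and an integer $g$ such that this color contains arbitrarily long sequences with consecutive gaps at most $g$. Color round $s$ by its table $\tau_s$. We obtain a table $\tau$ and infinitely many disjoint windows of $gL_0+n$ rounds. In each window, at least $L_0$ of the first $gL_0$ rounds use $\tau$.

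In any one window, proceed as follows. Play the erasing program for $\tau$ and the current encoding in the rounds that use $\tau$, and play $(J,Z)$ in between. Then repair $Z\cup J$ from $d$ nodes of $U$. This takes at most $n$ further rounds, and every table maps zero helper contents to zero. A nonzero file is now stored as zero on all $n$ nodes, which proves (a).

Under the assumption of (b), each window contains this sequence of events with conditional probability at least $p_0^{\,gL_0+n}$, given everything before the window. The probability that the first $s$ windows all fail to do so is at most $(1-p_0^{\,gL_0+n})^s$. This tends to zero, which proves (b). ∎
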